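# The Hard Phase of Epidemic Outbreak Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

An outbreak spreads on a known undirected contact network under the independent cascade model. Each node is then tested independently with probability $q$, and the goal is to identify the missing infections. The maximum likelihood version of this problem is NP-hard for worst-case observations. We ask whether an efficient algorithm can match the Bayes-optimal estimator on observations that the model actually generates.

Assuming that sparse noisy parities are hard to learn, we show that it cannot always do so. For every fixed $q\in(0,1)$, there is a distribution of networks on which every polynomial-time algorithm makes $\Omega(N)$ more errors than the optimal estimator in expectation. Here $N$ is the expected outbreak size.

We then prove, unconditionally, that this hard phase is narrow on every undirected network. The excess squared error of one polynomial-time algorithm, integrated over $\ln q$ for $1/N\le q\le1$, is $O(N\log\log n)$ on networks with $n$ nodes. Under the hardness assumption, this is optimal up to the $\log\log n$ factor. The proof uses a concentration inequality for the connectivity of $k$ terminals in bond percolation which does not depend on the graph.

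## Introduction

Surveillance finds only some of the cases in an outbreak. Decisions about whom to isolate or treat depend on the others, which must be inferred from the contact network.

A common approach is to connect the observed cases by a Steiner tree (Rozenshtein et al. 2016; Jang et al. 2021). Mishra et al. (2023) base this approach on the likelihood of the independent cascade (IC) model. They show that finding the most likely cascade, CASCADEMLE, is NP-hard, and they approximate a closely related objective. They also observe that the most likely cascade can miss the true one. In their experiments, they simulate an outbreak, reveal a random sample of its cases, and compare the reconstructed set with the true set.

For an experiment of this kind, the best estimator is given by the posterior infection probabilities of the nodes. NP-hardness does not tell us whether this estimator can be matched efficiently, because the observations used in a reduction may almost never occur. A range of parameters in which it cannot be matched is called a *hard phase*. Ghio et al. (2023) looked for a hard phase numerically on random networks and did not find one. To our knowledge, it was not known whether outbreak reconstruction has a hard phase on any family of undirected networks, or how large one could be.

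**Our Contributions.** We address both questions for the final infected set of an IC outbreak on a known undirected network, with independent random testing.

- We show that a hard phase exists, assuming the hardness of sparse noisy parity (Theorem 1). For any fixed closed interval of testing rates in $(0,1)$, there is a distribution of networks on which every efficient algorithm has excess error $\Omega(N)$ throughout the interval. All transmission probabilities are at most $1/2$, and all nodes except the source have bounded degree.
- We give a polynomial-time algorithm whose excess squared error, integrated over $\ln q$ for $q\ge1/N$, is $O(N\log\log n)$ on every network (Theorem 2). So when $N=n^{\Omega(1)}$, it computes the posterior infection probabilities with total squared error $o(N)$ at all but a vanishing fraction of these rates, on a logarithmic scale.
- The algorithm uses only the list of positive cases. Its guarantee still holds if the optimal estimator is also told the negative tests, the source, and the infection times of the positive cases.
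- We prove that Lipschitz functions of the connectivity pattern of $k$ terminals have nearly Gaussian concentration, in bond percolation on any finite graph (Theorem 3).

## Related Work

The closest formulation is that of Mishra et al. (2023), which Mishra, Adiga, and Vullikanti (2026) extend to pooled tests. Their guarantees concern the cost of a cascade, whereas ours concern its distance from the true outbreak. Xiao, Aslay, and Gionis (2018) estimate infection probabilities by sampling Steiner trees, from a distribution that differs from the IC posterior. Feng, Fu, and Guo (2026) give an approximation scheme for two-terminal reliability, which is the prior probability that a given node is infected. Sridhar, Routtenberg, and Poor (2023) estimate SI cascades on bounded-degree networks from a time series of noisy tests.

Bayesian reconstruction has mainly been studied through belief propagation (Altarelli et al. 2014). Ghio et al. (2023) and Braunstein, Budzynski, and Mariani (2023) examine its optimality on sparse random networks with methods from statistical physics. Our hard networks are specially constructed, so they do not contradict these studies. The construction is motivated by the conjectured hard phase in decoding from pooled counts (El Alaoui et al. 2019).

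Our upper bound uses several earlier ideas. Hutchcroft (2021) applies the BK inequality to edge-disjoint pieces of a cluster, and obtains tail bounds for the largest cluster on any graph. Gladkov and Zimin (2024) pair terminals by edge-disjoint paths to show that bond percolation cannot simulate site percolation. We combine this pairing with the differentiation argument of Janson (1990) and the domination argument of Newman (1980). Averaging over the observation rate is familiar from the pinning lemma of Montanari (2008).

## Preliminaries

**Spread model.** The contact network $G=(V,E)$ is undirected, has $n\ge3$ nodes, and has a transmission probability $p_e$ on each edge. A source is drawn from a known distribution. Each newly infected node has one chance, in the next time step, to infect each susceptible neighbor.

We use the standard equivalent description (Kempe, Kleinberg, and Tardos 2003). Each edge is *open* with probability $p_e$, independently of the other edges and of the source. Let $\omega$ be the set of open edges. The infected nodes form the open cluster of the source, and their infection times are their open distances from it. Let $X\in\{0,1\}^V$ be the indicator of this cluster, and put
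$$\pi_v=\mathbb E X_v,\qquad N=\sum_v\pi_v\ge1,\qquad \Sigma=\mathbb E[XX^\top].$$

**Observations.** After the outbreak, each node is tested independently with probability $q$. The tested nodes that were infected form $S_1$, and the other tested nodes form $S_0$.

**The reconstruction problem.** An estimator maps the network, $q$ and $(S_0,S_1)$ to a vector $\hat X\in[0,1]^V$. Its error is $\mathbb E\|\hat X-X\|^2$. The optimal estimator is the vector of posterior probabilities $Y=\mathbb E[X\mid S_0,S_1]$. The *gap* of $\hat X$ is
$$\mathrm{gap}(q)=\mathbb E\|\hat X-X\|^2-\mathbb E\|Y-X\|^2=\mathbb E\|\hat X-Y\|^2 .$$
If the estimator outputs a set, its error is the expected number of misclassified nodes. The optimal set is $\{v:Y_v>1/2\}$, and we call the excess error over this set the *set gap*. Both optimal estimators minimize the error at each node separately.

**Tools.** We use three standard inequalities.

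- *Harris (1960).* If nonnegative functions of $\omega$ are all increasing, or all decreasing, then the mean of their product is at least the product of their means.
- *BK (van den Berg and Kesten 1985).* For increasing events $A,B$, the probability that two disjoint sets of open edges certify $A$ and $B$ respectively is at most $\Pr[A]\Pr[B]$.
- *The entropy inequality.* For a discrete random variable $Z$ and a real function $g$,
$$\mathbb E\,g(Z,\omega)\le I(Z;\omega)+\mathbb E_Z\ln\mathbb E_\omega e^{g(Z,\omega)}.\tag{1}$$
Here $I$ is mutual information in nats, and $\mathbb E_\omega$ averages over a fresh copy of $\omega$.

We write $x_+=\max(x,0)$ and use $\preceq$ for the positive semidefinite order. Other notation is local to each section.

## Difference between Optimal and Efficient Reconstruction

Let $x\in\mathbb F_2^\nu$ be uniformly random. A *sample with noise $\eta$* consists of three independent uniform indices $i,j,k\in[\nu]$ and the label $x_i+x_j+x_k$, flipped with probability $\eta$.

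**Assumption 1.** *For all constants $\eta\in(0,1/2)$ and $C\in\mathbb N$, polynomial-size circuits have advantage $o(1)$ in distinguishing $C\nu$ independent samples from the same list with independent uniform labels.*

This is the sparse noisy parity assumption, with constant noise and linearly many samples. Versions of it appear in Feige (2002), Alekhnovich (2003), and Applebaum, Barak, and Wigderson (2010). Known polynomial-time attacks need about $\nu^{3/2}$ samples.

**Theorem 1.** *Suppose Assumption 1 holds, and let $0<q_1\le q_2<1$. There is $c>0$ such that, for every sufficiently small constant $p>0$, there are efficiently samplable random networks $G_\nu$ with a known source and the following properties.*

1. *Both $n$ and $N$ are $\Theta(\nu)$. Edges at the source have probability $1/2$, and all other edges have probability $p$. All nodes except the source have bounded degree.*
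2. *Every randomized polynomial-time estimator has $\mathrm{gap}(q)\ge cN$ for all large $\nu$ and all $q\in[q_1,q_2]$. If it outputs a set, its set gap is also at least $cN$. Here expectations include the choice of $G_\nu$.*

An infection spreads by "or" rules, so no node computes a parity. We instead arrange that the test results reveal a parity and almost nothing else.

**The network.** A *hidden node* is joined to the source by an edge of probability $1/2$. For each variable $i\in[\nu]$, create a group $V_i$ of $s$ hidden nodes. Let $x_i$ be the parity of the number of nodes of $V_i$ that are eventually infected.

There are $m$ gadgets. Gadget $j$ has 12 *slots*, each holding an independent uniform variable from $[\nu]$. Let $U_j$ be the union of the groups $V_i$ for which $i$ fills an odd number of these slots. The gadget contains a hidden node $z_j$, three *mask* groups $A_1,A_2,A_3$ of $b$ hidden nodes each, and three groups $T_1,T_2,T_3$ of $M$ *sensors* each. Using edges of probability $p$, join

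- every node of $T_1$ to all of $A_2\cup A_3\cup U_j\cup\{z_j\}$,
- every node of $T_2$ to all of $A_1\cup A_3$, and
- every node of $T_3$ to all of $A_1\cup A_2$.

Let $w\le12s+1$ be the number of infected nodes in $U_j\cup\{z_j\}$, and let $a_\ell$ be the number in $A_\ell$. The numbers of infected neighbors of the three kinds of sensors are
$$(y_1,y_2,y_3)=(w+a_2+a_3,\ a_1+a_3,\ a_1+a_2).$$
Therefore
$$y_1+y_2+y_3\equiv w\equiv X_{z_j}+\sum_{\text{slots }i\text{ of }j}x_i\pmod 2.\tag{2}$$

Let $D=12s+1+2b$. Give each sensor exactly $D$ independent coins of bias $p$: one for each of its edges, and the rest as dummies. Call a gadget *bridged* if one of its sensors has at least two successful coins. These events are independent of each other and of the slots.

A sensor in an unbridged gadget cannot pass on the infection. Given that the gadget is unbridged, and given the states of the hidden nodes, the sensors in $T_\ell$ are infected independently with probability $p'y_\ell<1$, where $p'=p/(1+(D-1)p)$.

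The *view* of a gadget lists the tested nodes among its masks and sensors, with their results. Given their values of $w$, the views of the unbridged gadgets are independent of each other and of the rest of the observations. Each has a law $\mu_w$ that does not depend on the slots.

**Lemma 1.** *For every $\delta\in(0,1)$ and $s$, there are $b$ and $K$ with the following property. For every small enough $p$ and $M=\lceil K/p\rceil$, there is $\eta\in(0,1/2)$ such that for all $q\in[q_1,q_2]$:*

*(a) A gadget is bridged with probability at most $\delta$.*

*(b) A decoder recovers $w\bmod 2$ from a view drawn from $\mu_w$, with error probability at most $\delta$.*

*(c) There are laws $\kappa_0,\kappa_1$ such that, for every $w$ and $\sigma=w\bmod2$,*
$$\mu_w\ge(1-\delta)\tilde\kappa_\sigma,\qquad\text{where }\tilde\kappa_\sigma=(1-\eta)\kappa_\sigma+\eta\kappa_{1-\sigma}.$$

*Proof.* We first choose $b$. Replacing $(w,a_1,a_2,a_3)$ by $(w+2,a_1+1,a_2-1,a_3-1)$ leaves $(y_1,y_2,y_3)$ unchanged. A mask group with $u$ untested nodes has $\mathrm{Bin}(u,1/2)$ untested infections. Shifting this law by one changes it by at most $(u+1)^{-1/2}$ in total variation. Hence
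$$d_{TV}(\mu_w,\mu_{w+2})\le3\,\mathbb E(u+1)^{-1/2},\qquad u\sim\mathrm{Bin}(b,1-q).$$
Let $\mathcal G$ be the set of views in which every mask group has a positive test. Its probability is at least $1-3(1-q_1/2)^b$. So for large $b$, uniformly in $q,M,p$, the measure $\mathbf 1_{\mathcal G}\min_{w\equiv\sigma}\mu_w$ has mass at least $1-\delta$. Let $\tilde\kappa_\sigma$ be its normalization.

For (b), the number of positive tests in $T_\ell$ is $\mathrm{Bin}(M,qp'y_\ell)$. Divide it by $Mqp'$ and round. If $Dp\le1$, then $p'\ge p/2$, and Chebyshev's inequality shows that the result differs from $y_\ell$ with probability at most $8D/(q_1K)$. Take $K=24D/(q_1\delta)$ and use (2).

For (a), the probability is at most $3M(Dp)^2$, which tends to zero with $p$.

For (c), a view in $\mathcal G$ forces every $y_\ell\ge1$, so all sensor results are possible. Thus every view in $\mathcal G$ has positive probability under every $\mu_w$, bounded below uniformly for $q\in[q_1,q_2]$. For small enough $\eta$, it follows that
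$$\kappa_\sigma=\frac{(1-\eta)\tilde\kappa_\sigma-\eta\tilde\kappa_{1-\sigma}}{1-2\eta}$$
is a probability law. These laws satisfy (c). □

*Proof of Theorem 1.* Put
$$\zeta=\frac{1-q_2}{100},\quad \Delta=\Big\lceil\frac8{q_1\zeta}\Big\rceil,\quad \gamma=\frac1{60e^{10}\Delta},\quad \delta=\min\Big\{\frac{q_1\zeta^2}8,\frac{\gamma\zeta}{50\Delta}\Big\}.$$
Let $m=\Delta\nu$, choose $s$ with $q_2^s\le\delta$, and apply Lemma 1. Every resulting network satisfies
$$\nu/2\le N\le1+s\nu+(3b+1)m+3mD(K+1).\tag{3}$$
This gives part 1. For part 2, it suffices to compare errors on the nodes $z_j$.

*The optimal estimator.* Apply the decoder to every gadget. It errs on each with probability at most $2\delta$. By (2), each gadget whose node $z_j$ was tested supplies a linear equation for $x$. Let $\hat x$ violate the fewest of these equations.

By Markov's inequality, with probability at least $1-\zeta$, fewer than $q_1\zeta m/4$ gadgets are decoded wrongly. In that case, $x+\hat x$ has odd slot sum on fewer than $q_1\zeta m/2$ gadgets with $z_j$ tested.

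Now fix the slots, and fix a vector with odd slot sum on at least $\zeta m$ gadgets. By the Chernoff bound, fewer than $q_1\zeta m/2$ of these gadgets have $z_j$ tested with probability at most $e^{-q_1\zeta m/8}\le e^{-\nu}$. Take a union bound over the $2^\nu$ vectors. With probability at least $1-\zeta-o(1)$, the slot sums of $x$ and $\hat x$ then differ on fewer than $\zeta m$ gadgets.

Predict each $X_{z_j}$ from (2), using $\hat x$ and the decoded parity. The expected number of mistakes is at most $(2\zeta+2\delta+o(1))m\le3\zeta m$. So both optimal estimators have error at most $3\zeta m$ on the nodes $z_j$.

*Confining the leaks.* By Lemma 1(c), we may generate the views as follows. Each unbridged gadget is independently declared *leaky* with probability $\delta$. If it is not leaky, its view is drawn from $\tilde\kappa_{w\bmod2}$. Otherwise its view is drawn from the normalized remainder of $\mu_w$.

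We define a set $F$ of variables which the reduction will simulate itself. Start with every variable whose group was fully tested, and every variable in a slot of a bridged or leaky gadget. While some gadget has between one and five slots with values outside $F$, add those values to $F$. At the end, each gadget either has all its slots in $F$, and is called *exposed*, or has at least six slots outside $F$.

The initial set has expected size at most $25\Delta\delta\nu$. So it has size at most $\gamma\nu/2$ with probability at least $1-\zeta$. Let $t=\lfloor\gamma\nu/10\rfloor$. For large $\nu$, the probability that some set of $\lfloor\gamma\nu\rfloor$ variables contains all the slots of $t$ gadgets is at most
$$(e/\gamma)^{\gamma\nu}(em/t)^t\gamma^{12t}\le(e/\gamma)^{10}(30e^{10}\Delta\gamma)^t=o(1).$$
Suppose the initial set is that small and no such set exists. Then the process stops in fewer than $t$ steps, since $t$ steps would expose $t$ gadgets with at most $\gamma\nu/2+5t\le\gamma\nu$ variables. Hence, with probability at least $1-\zeta-o(1)$,
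$$|F|\le\gamma\nu\le\nu/2\quad\text{and at most }t\le\zeta m\text{ gadgets are exposed.}\tag{4}$$

The *skeleton* records the bridged and leaky gadgets, which nodes of the groups $V_i$ and which nodes $z_j$ were tested, the set $F$, and the positions and values of the slots in $F$. Given the skeleton, two facts hold.

- The remaining slots are independent and uniform on $[\nu]\setminus F$. Indeed, changing their values within this set does not change any step of the process.
- The bits $x_i$ with $i\notin F$ are independent and uniform. They are independent of the slots, the tests in the groups $V_i$, the states of the nodes $z_j$, the states in the groups with $i\in F$, and the views of exposed gadgets. This is because each such group contains an untested node and can be infected only from the source.

*The reduction.* Fix a skeleton satisfying (4), and an unexposed gadget $j^*$ with $z_{j^*}$ untested. We claim that an efficient algorithm guesses $X_{z_{j^*}}$ with conditional probability at most $1/2+o(1)$.

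Take samples with noise $\eta/5$ on the $\nu'=\nu-|F|$ variables outside $F$. Adding two samples with the same first index gives a noisy equation on four independent uniform indices. Among $4m+\nu'$ samples, we can find $2m$ disjoint pairs of this kind by looking only at first indices.

Every $u\in\{6,\dots,12\}$ can be written as $3\alpha+4\beta$ with $\alpha\le4$, $\beta\le2$ and $\alpha+2\beta\le5$. So $(16\Delta+1)\nu'$ samples suffice to give each unexposed gadget its own equation, with one independent uniform index for each of its slots outside $F$. Each equation has noise at most $\eta$. We add independent noise to make it exactly $\eta$.

Fill the remaining slots with these indices. Directly simulate the tests in the groups $V_i$, the states of the groups with $i\in F$, the exposed gadgets, and the nodes $z_j$ with $j\ne j^*$. For an unexposed gadget $j\ne j^*$, add $X_{z_j}$ and the bits of its slots in $F$ to its label. The result $\sigma'$ is $w\bmod2$ with noise $\eta$. Draw the view from $\kappa_{\sigma'}$, which gives it the required law $\tilde\kappa_{w\bmod 2}$.

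For $j^*$, ignore the label, choose a uniform bit $\sigma$, and draw the view from $\tilde\kappa_\sigma$. Through (2), this implicitly makes $X_{z_{j^*}}$ an independent uniform bit, as it should be.

With genuine samples, we have produced the network and $(S_0,S_1)$ with their true conditional law. Run the algorithm, use (2) to turn its guess for $X_{z_{j^*}}$ into a guess for the unused label, and accept if that guess is right. If the algorithm succeeds with probability $1/2+\epsilon$, we accept with probability $1/2+(1-2\eta)\epsilon$. With uniform labels, we accept with probability $1/2$.

Assumption 1 now gives $\epsilon=o(1)$. The bound is uniform in the skeleton, $j^*$ and $q$, because a circuit can store the worst choice and can sample the required laws with negligible error. This proves the claim.

*Conclusion.* Apply the claim to the guess that equals $1$ with probability $\hat X_{z_{j^*}}$. It shows that the conditional mean of $|\hat X_{z_{j^*}}-X_{z_{j^*}}|$ is at least $1/2-o(1)$. The conditional squared error is therefore at least $1/4-o(1)$.

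The expected number of gadgets to which the claim applies is at least $(1-q_2-2\zeta-o(1))m\ge97\zeta m$. So the estimator has error at least $24\zeta m$ on the nodes $z_j$, and both gaps are at least $21\zeta m$. By (3), this is at least $cN$, with $c$ independent of $p$. □

**Remark.** The construction has three simple variants.

- *One transmission probability.* Take $p=1-2^{-1/a}$ for a large integer $a$. Replace the source by a clique of $\nu$ nodes containing it, and join each hidden node to $a$ clique nodes. Give every edge probability $p$. Except with exponentially small probability, the clique is connected by its own open edges, and the rest of the outbreak then has its original law.
- *Bounded degree everywhere.* Replace the source by a path of edges of probability one, with one path node for each hidden node.
- *Small testing rates.* For $1/\mathrm{poly}(\nu)\le q\le1/2$, let $d=\lfloor1/(2q)\rfloor$. Attach to every node a path of $d-1$ new nodes, using edges of probability one. This multiplies $N$ and the errors by $d$, and turns the rate into $1-(1-q)^d\in[1/5,1/2]$. So the hard phase can be placed at any such rate, with an absolute constant $c$.

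## Our Approach

Algorithm 1 uses simulation to estimate how often each pair of nodes is infected together. It then predicts $X$ by ridge regression on the positive cases. From now on,
$$L=\lceil\ln(en)\rceil,\qquad\gamma=\frac1{nL},$$
and all constants in $O(\cdot)$ are absolute. Assumption 1 is not used in this section's proofs.

**Algorithm 1: LINEARRECONSTRUCT**

> **Input:** A network with edge probabilities, the source distribution, the rate $q$, and the positive cases $S_1$
>
> **Output:** Estimated infection probabilities $\hat X$
>
> 1. Simulate $2n^4L^3$ independent outbreaks, and let $\hat\Sigma$ be the average of their matrices $XX^\top$.
> 2. Set $A\leftarrow\hat\Sigma+\gamma I$ and $\tau\leftarrow(1-q)/q$.
> 3. Set $W\leftarrow A\,(A+\tau\operatorname{diag}A)^{-1}$.
> 4. **Return** $W\mathbf 1_{S_1}/q$, with each coordinate clipped to $[0,1]$.

**Theorem 2.** *On every undirected network, with any edge probabilities and any source distribution, Algorithm 1 satisfies*
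$$\int_{1/N}^1\mathrm{gap}(q)\,\frac{dq}q=O(N\log\log n).\tag{5}$$
*This also holds if the optimal estimator is told the source and the infection times of the nodes in $S_1$.*

The rates in (5) span a logarithmic length of $\ln N$. Those with $\mathrm{gap}(q)\ge\epsilon N$ occupy only $O(\epsilon^{-1}\log\log n)$ of this length. Under Assumption 1, Theorem 1 with $[q_1,q_2]=[1/4,1/2]$ shows that no efficient algorithm makes the integral $o(N)$ on all networks.

We first prove the concentration inequality. We use it to show that a nonlinear estimator gains little in the directions that regression misses. We then average over $q$.

### Concentration of Terminal Connectivity

Fix terminals $a_1,\dots,a_k\in V$, with repetitions allowed. Let $\Pi=\Pi(\omega)$ be the partition of $[k]$ in which two indices share a block when their terminals lie in the same open cluster. A function of partitions is *$K$-Lipschitz* if merging two blocks changes it by at most $K$. Write
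$$\psi_U(t)=\ln\mathbb E e^{t(U-\mathbb EU)}\ge0,\qquad\theta(t)=t^2\big(1+(\ln(1/|t|))_+\big).$$

**Theorem 3.** *For independent bond percolation on any finite undirected graph, every $K$-Lipschitz function $F$ satisfies $\psi_{F(\Pi)}(t)\le64k\,\theta(Kt)$ for all real $t$.*

For $J\subseteq[k]$, define $\Phi_J=\sum_{B\in\Pi}\lfloor|B\cap J|/2\rfloor$. This is the largest number of disjoint connected pairs in $J$, and it is increasing in $\omega$. Let $A_{i,\ell}$ be the event that the block of $i$ has at least $\ell$ elements.

**Lemma 2.** *If $\Pr[A_{i,\ell}]>0$, then the law of $\Phi_J$ given $A_{i,\ell}$ lies stochastically between the laws of $\Phi_J$ and $\Phi_J+\ell$.*

*Proof.* The lower bound is Harris' inequality.

For the upper bound, fix $\omega\in A_{i,\ell}$. Choose $\Phi_J$ disjoint pairs in $J$, joined by open paths of minimum total length. These paths are edge-disjoint. Otherwise, we could delete a shared edge from two paths and pair their four endpoints the other way, which would reduce the total length.

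Grow a connected open subgraph $H$ from $a_i$ until it contains the terminals of at least $\ell$ indices. At each step, add a new open edge touching $H$. If that edge lies on a chosen path, add the whole path.

Each added path brings two indices of its own. So at most $(\ell-1)/2$ paths are added before the last step, and at most $\ell$ in total. The other paths share no edge with $H$. Hence $A_{i,\ell}\cap\{\Phi_J\ge y\}$ implies that $A_{i,\ell}$ and $\{\Phi_J\ge y-\ell\}$ have disjoint certificates. The BK inequality completes the proof. □

*Proof of Theorem 3.* By scaling, assume $K=1$. Let $\rho=k-|\Pi|$. Choose $J$ uniformly and independently of $\omega$, and put $\Phi=\Phi_J$. A block of size $b$ contributes $(b-1)/4$ on average, so $\mathbb E[\Phi\mid\omega]=\rho/4$.

For $0<|t|\le1$, let $\Pr_t$ and $\mathbb E_t$ refer to the law of $(\omega,J)$ reweighted in proportion to $e^{t\Phi}$. By Lemma 2, averaged over $J$, the ratio $\Pr_t[A_{i,\ell}]/\Pr[A_{i,\ell}]$ lies between $1$ and $e^{t\ell}$. So the two probabilities differ by at most $\min(1,|t|\ell)$. We also have
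$$\rho=\sum_{i=1}^k\sum_{\ell\ge2}\frac{\mathbf 1[A_{i,\ell}]}{\ell(\ell-1)}.$$
Splitting the inner sum at $\lceil1/|t|\rceil$ gives
$$|\mathbb E_t\rho-\mathbb E\rho|\le k|t|\big(2+\ln(1/|t|)\big).\tag{6}$$

Given $\omega$, the blocks contribute independently to $\Phi$ under $\Pr_t$. For a block $B$ of size $b$, let $u=|B\cap J|$. The contribution $\lfloor u/2\rfloor$ is within $1/4$ of $u/2-1/4$. So the reweighted law of $u$ has density at most $e^{1/2}<2$ with respect to a binomial law with $b$ trials. The variance of the contribution is therefore at most $2(\sqrt b/4+1/4)^2\le b/2$.

The derivative of $\mathbb E_t[\Phi\mid\omega]$ in $t$ is the conditional variance of $\Phi$. Hence
$$\big|\mathbb E_t[\Phi\mid\omega]-\rho/4\big|\le k|t|/2.$$
Together with (6), this gives
$$|\psi_\Phi'(t)|=|\mathbb E_t\Phi-\mathbb E\Phi|\le k|t|\big(1+\ln(1/|t|)\big).$$
The right side increases with $|t|$ on $(0,1]$, so $\psi_\Phi(t)\le k\theta(t)$. This also holds for $|t|>1$, because $0\le\Phi\le k/2$. By Jensen's inequality, $\psi_\rho(t)\le\psi_\Phi(4t)\le k\theta(4t)$.

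Finally, $\rho+F$ and $\rho-F$ are both increasing in $\omega$. Harris' inequality gives $\psi_{\rho+F}(t)+\psi_{\rho-F}(t)\le\psi_\rho(2t)$. Both terms are nonnegative, so each is at most $k\theta(8t)$. By Cauchy–Schwarz,
$$\psi_F(t)\le\tfrac12\psi_{\rho+F}(t)+\tfrac12\psi_{\rho-F}(-t)\le k\theta(8t)\le64k\theta(t).\qquad\square$$

### Predictions with a Flat Spectrum

The next lemma concerns a prediction whose second moment matrix has no large eigenvalue. Such a prediction can correlate with the outbreak only if it uses a great deal of information.

**Lemma 3.** *Let $U\subseteq V$, $\beta\in(0,2]$ and $\lambda,\mathcal I\ge1$. Let $f\in\mathbb R^U$ be a function of a finitely valued random variable $Z$ with $I(Z;\omega)\le\mathcal I$, and put $R=\mathbb E[ff^\top]$. Suppose that $R\preceq\lambda\beta I$, and that $\pi_v\le\beta$ and $R_{vv}\le\beta$ for all $v\in U$. Then*
$$\mathbb E\sum_{v\in U}f_vX_v=O\big(\beta|U|/L+L^{17}\lambda\mathcal I\big).$$

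The idea is as follows. If the prediction correlates with the outbreak, then Harris' inequality yields one configuration whose clusters correlate with many independent copies of the prediction. The flat spectrum rules this out for large clusters, and Theorem 3 controls the contribution of small ones.

*Proof.* We use two elementary bounds. For $a>0$, we have $(x-a)_+\le x^2/(4a)$. For a random variable $W\in[0,a]$,
$$\mathbb Ee^{W/a}\le e^{2\mathbb EW/a}.\tag{7}$$

*Step 1: passing to terminals.* Let $k=\lfloor|U|/(L^2\lambda)\rfloor$. If $k=0$, the lemma follows from $\mathbb Ef_vX_v\le\beta\le2$. Otherwise $|U|/k\le2L^2\lambda$. Put $\bar f_v=\min(f_v,L)$ and $h_v=\bar f_v-1/L$. Then
$$\mathbb Ef_vX_v\le\mathbb Eh_vX_v+\beta/L+\beta/(4L).$$

Draw $k$ independent uniform terminals from $U$, independently of everything else. For $B\subseteq[k]$, write $h(B)=\sum_{i\in B}h_{a_i}$, and similarly for $f$ and $\bar f$. For a partition $\mathcal P$ of $[k]$, define
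$$F_h(\mathcal P)=\sum_{B\in\mathcal P}\min(h(B)_+,L),\qquad H_h(\mathcal P)=\sum_{B\in\mathcal P}(h(B)-L)_+.$$
The infected terminals, if there are any, form one block of $\Pi$. Therefore
$$\mathbb E\sum_{v\in U}f_vX_v\le\frac{2\beta|U|}L+\frac{|U|}k\big(L+\mathbb EH_h(\Pi)\big).\tag{8}$$

*Step 2: combining independent predictions.* Let $t=L^{-15}$ and $T=\lceil L^7/\beta\rceil$, so that $L^7\le T\beta\le2L^7$. With the terminals fixed, apply (1) to $t(F_h+H_h)(\Pi)$ and to $-tF_h(\Pi)$. Adding the results and averaging over the terminals gives
$$t\,\mathbb EH_h(\Pi)\le2\mathcal I+\mathbb E\Big[\ln\mathbb E_\omega e^{t(F_h+H_h)}+\ln\mathbb E_\omega e^{-tF_h}\Big].$$

Let $f^1,\dots,f^T$ be independent copies of $f$, with corresponding vectors $h^j$. Put
$$F=\sum_jF_{h^j},\qquad H^*=\max_{\mathcal P}\sum_jH_{h^j}(\mathcal P).$$
The functions $x_+$ and $\min(x_+,L)$ are subadditive. So for fixed $h$, both $(F_h+H_h)(\Pi)$ and $F_h(\Pi)$ are decreasing in $\omega$. By Harris' inequality, the sum of the bracketed expression over the $T$ copies is at most
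$$tH^*+\ln\mathbb E_\omega e^{tF}+\ln\mathbb E_\omega e^{-tF}=tH^*+\psi_F(t)+\psi_F(-t).$$
Here $\psi_F$ is taken over $\omega$, with the terminals and the copies fixed. Thus
$$\mathbb EH_h(\Pi)\le\frac{2\mathcal I}t+\frac{\mathbb EH^*}T+\frac{\mathbb E[\psi_F(t)+\psi_F(-t)]}{tT}.\tag{9}$$
We show that the last two terms are $O(k\beta/L)$.

*Step 3: bounding $H^*$.* Given a partition, cut each block of size at least $L^2$ into pieces with sizes in $[L^2,2L^2)$. Keep each smaller block as one piece. Let $W_P=(\bar f(P)-L)_+$. We have $h(P)\le\bar f(P)$ always, and $h(P)\le\bar f(P)-L$ when $|P|\ge L^2$. Hence
$$H_h(\mathcal P)\le\sum_{\text{pieces }P}W_P.$$

Fix the terminals. For $|P|<2L^2$,
$$0\le W_P\le2L^3,\qquad\mathbb EW_P\le\frac1{4L}\sum_{i,i'\in P}R_{a_ia_{i'}}.$$
There are at most $(k+1)^{2L^2}\le e^{2L^3}$ such sets $P$, including the empty set. By (7) and Jensen's inequality,
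$$\mathbb E\max_P\Big(\sum_jW_P^j-2T\,\mathbb EW_P\Big)\le4L^6.$$
This maximum is nonnegative.

A partition has at most $k$ pieces, and at most $2L^2k$ ordered pairs of indices share a piece. By Cauchy–Schwarz,
$$\frac{\mathbb E[H^*\mid a_1,\dots,a_k]}T\le\frac{4kL^6}T+\frac1{2L}\Big(k\beta+\Big(2L^2k\sum_{i\ne i'}R_{a_ia_{i'}}^2\Big)^{1/2}\Big).$$
For $i\ne i'$, the mean of $R_{a_ia_{i'}}^2$ is $\operatorname{tr}(R^2)/|U|^2\le\lambda\beta^2/|U|$. Since $L^2k\lambda\le|U|$, averaging over the terminals gives $\mathbb EH^*/T\le6k\beta/L$.

*Step 4: bounding the fluctuations of $F$.* Let $y_v=(\bar f_v-1/(2L))_+$. Then $y_v\in[0,L]$ and $\mathbb Ey_v\le L\beta/2$. Put
$$\Xi=\max\Big\{LT\beta,\ \max_i\sum_jy^j_{a_i}\Big\}.$$
If $h^j(B)>0$, then the average of $y^j$ over $B$ exceeds $1/(2L)$. For any block $B$, this happens for at most $2L\Xi$ values of $j$. So each block contributes between $0$ and $2L^2\Xi$ to $F$, and $F$ is $K$-Lipschitz with $K=4L^2\Xi$.

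By (7),
$$\mathbb E\exp\Big(\frac1L\max_i\sum_jy^j_{a_i}\Big)\le ke^{T\beta}\le e^{2T\beta}.$$
Hence $\Pr[\Xi/L>2T\beta+x]\le e^{-x}$ for $x\ge0$, and $\mathbb EK^2=O(L^6T^2\beta^2)$. Also $Kt\ge L^{-5}$, so $\theta(Kt)\le5LK^2t^2$. By Theorem 3, the last term of (9) is
$$O(kL^7tT\beta^2)=O(k\beta/L).$$

We conclude that $\mathbb EH_h(\Pi)\le2L^{15}\mathcal I+O(k\beta/L)$. Substituting into (8) proves the lemma. □

### Averaging over the Testing Rate

*Proof of Theorem 2.* For a rate $q$, with $\tau=(1-q)/q$, and a positive semidefinite matrix $A$, define
$$\mathcal L_A(W)=\operatorname{tr}\big((I-W)A(I-W)^\top\big)+\tau\operatorname{tr}\big(W(\operatorname{diag}A)W^\top\big).$$
The vector $\mathbf 1_{S_1}/q-X$ has mean zero given $X$, and its second moment matrix is $\tau\operatorname{diag}\Sigma$. So $\mathcal L_\Sigma(W)$ is the error of the estimator $W\mathbf 1_{S_1}/q$. The function $\mathcal L_A$ is monotone in $A$, and Step 3 of Algorithm 1 computes its minimizer.

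Let $\bar\Sigma=\Sigma+2\gamma I$ and $\bar D=\operatorname{diag}\bar\Sigma$. Define $\ell(q)=\min_W\mathcal L_{\bar\Sigma}(W)$ for $q<1$, and $\ell(q)=0$ for $q\ge1$. Then $0\le\ell(q)\le\operatorname{tr}\bar\Sigma\le2N$.

By Hoeffding's inequality, every entry of $\hat\Sigma-\Sigma$ has absolute value at most $\gamma/n$, except with probability $n^{-2}$. In that case $\Sigma\preceq A\preceq\bar\Sigma$. Clipping does not increase the error, and it keeps the error at most $n$. Hence Algorithm 1 has error at most $\ell(q)+1/n$.

Fix $q\ge1/N$. Let $Z$ consist of the source, $(S_0,S_1)$, and the infection times in $S_1$. Put $Y=\mathbb E[X\mid Z]$ and $\mathrm{opt}(q)=\mathbb E\|Y-X\|^2$. This is at most the optimal error given only $(S_0,S_1)$, so it suffices to prove (5) for this $Y$.

The source and the tested set are independent of $\omega$. Writing $H_2$ for binary entropy, subadditivity and concavity give
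$$I(Z;\omega)\le q\sum_v\big(H_2(\pi_v)+\pi_v\ln n\big)\le qN\big(\ln(en/N)+\ln n\big)\le2qNL=:\mathcal I.$$
We claim that
$$\ell(L^{21}q)\le\mathrm{opt}(q)+O(N/L).\tag{10}$$

Let $q'=L^{21}q$. We may assume $q'<1$. Put $\lambda=L/q'$. Let $P_0$ be the orthogonal projection onto the eigenspaces of $\bar D^{-1/2}\bar\Sigma\bar D^{-1/2}$ with eigenvalue above $\lambda$. Define
$$P=\bar D^{1/2}P_0\bar D^{-1/2},\qquad Q=I-P,\qquad\Sigma_0=Q\bar\Sigma Q^\top=Q\bar\Sigma.$$
Then $\Sigma_0\preceq\bar\Sigma$, $\Sigma_0\preceq\lambda\bar D$, and $P\bar DP^\top\preceq\bar\Sigma/\lambda$. Using $W=P$ at rate $q'$ gives
$$\ell(q')\le\operatorname{tr}\Sigma_0+2N/L.\tag{11}$$

Let $\bar X$ be $X$ plus independent centered noise with covariance $2\gamma I$. Put $f=QY=\mathbb E[Q\bar X\mid Z]$. We have
$$\mathbb E\langle\bar X,Q\bar X\rangle=\mathbb E\|Q\bar X\|^2=\operatorname{tr}\Sigma_0,\qquad\mathbb E\langle Y,Q\bar X\rangle=\mathbb E\langle Y,f\rangle=\mathbb E\langle X,f\rangle.$$
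Expanding $0\le\mathbb E\|\bar X-Y-Q\bar X\|^2$ therefore gives
$$\operatorname{tr}\Sigma_0\le\mathrm{opt}(q)+2\gamma n+2\,\mathbb E\langle X,f\rangle.\tag{12}$$

By Jensen's inequality, $\mathbb E[ff^\top]\preceq\Sigma_0$. Divide $V$ into the classes
$$U_\beta=\{v:\beta/2<\bar D_{vv}\le\beta\},\qquad\beta=2,1,\tfrac12,\dots$$
Only $O(L)$ of them are nonempty, and $\sum_\beta\beta|U_\beta|\le4N$. The restriction of $f$ to each class satisfies the hypotheses of Lemma 3. Summing over the classes,
$$\mathbb E\langle X,f\rangle=O(N/L+L^{18}\lambda\mathcal I)=O(N/L),$$
because $\lambda\mathcal I=2NL^{-19}$. With (11) and (12), this proves (10).

It follows that $\mathrm{gap}(q)\le\ell(q)-\ell(L^{21}q)+O(N/L)$. The integral of the difference telescopes, since $\ell$ vanishes above $1$. Using $\ln N\le L$,
$$\int_{1/N}^1\mathrm{gap}(q)\frac{dq}q\le\int_{1/N}^{L^{21}/N}\ell(q)\frac{dq}q+O(N)\le42N\ln L+O(N).\qquad\square$$

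### Reconstructing the Infected Set

**Corollary 1.** *Suppose $N>1$, and let $\ln q$ be uniform on $[-\ln N,0]$. Output the nodes to which Algorithm 1 assigns a value above $1/2$. The expected set gap is $O\big(N\sqrt{\log\log n/\log N}\big)$.*

*Proof.* Fix $q$ and let $g=\mathrm{gap}(q)\le3N$. A node on which the output and the optimal set disagree adds $|2Y_v-1|\le2|\hat X_v-Y_v|$ to the conditional error.

The expected number of nodes with $Y_v\ge1/4$ is at most $4N$. By Cauchy–Schwarz, they contribute at most $4\sqrt{Ng}$. At any other node, disagreement requires $|\hat X_v-Y_v|>1/4$, so these nodes contribute at most $8g$. The set gap is thus $O(\sqrt{Ng})$. Average over $q$, using (5) and Jensen's inequality. □

## Conclusions

Under the sparse noisy parity assumption, reconstructing an IC outbreak can be hard even when the model generates the observations, and the loss can be a constant fraction of the expected outbreak size. On any undirected network, however, a loss of this size is confined to a set of rates in $[1/N,1]$ of logarithmic length $O(\log\log n)$.

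The results are asymptotic. We have not optimized the constants or the number of simulations, and we have not evaluated the algorithm on data. It remains open whether the $\log\log n$ factor can be removed, and whether hard phases occur on realistic contact networks. The upper bound uses undirected, independent transmissions and a completed outbreak, so it does not cover random infectious periods or outbreaks still in progress.

## References

Alekhnovich, M. 2003. More on Average Case vs Approximation Complexity. In *FOCS*.

Altarelli, F.; Braunstein, A.; Dall'Asta, L.; Lage-Castellanos, A.; and Zecchina, R. 2014. Bayesian Inference of Epidemics on Networks via Belief Propagation. *Physical Review Letters*, 112: 118701.

Applebaum, B.; Barak, B.; and Wigderson, A. 2010. Public-Key Cryptography from Different Assumptions. In *STOC*.

Braunstein, A.; Budzynski, L.; and Mariani, M. 2023. Statistical Mechanics of Inference in Epidemic Spreading. arXiv:2304.06538.

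El Alaoui, A.; Ramdas, A.; Krzakala, F.; Zdeborová, L.; and Jordan, M. I. 2019. Decoding from Pooled Data: Phase Transitions of Message Passing. *IEEE Transactions on Information Theory*, 65(1).

Feige, U. 2002. Relations between Average Case Complexity and Approximation Complexity. In *STOC*.

Feng, W.; Fu, Y.; and Guo, H. 2026. Approximating Two-Terminal Network Reliability. arXiv:2608.02523.

Ghio, D.; Aragon, A. L. M.; Biazzo, I.; and Zdeborová, L. 2023. Bayes-Optimal Inference for Spreading Processes on Random Networks. arXiv:2303.17704.

Gladkov, N.; and Zimin, A. 2024. Bond Percolation Does Not Simulate Site Percolation. arXiv:2404.08873.

Harris, T. E. 1960. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society*, 56.

Hutchcroft, T. 2021. Power-Law Bounds for Critical Long-Range Percolation below the Upper-Critical Dimension. *Probability Theory and Related Fields*, 181.

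Jang, H.; Pai, S.; Adhikari, B.; and Pemmaraju, S. V. 2021. Risk-Aware Temporal Cascade Reconstruction to Detect Asymptomatic Cases. In *ICDM*.

Janson, S. 1990. Poisson Approximation for Large Deviations. *Random Structures & Algorithms*, 1(2).

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the Spread of Influence through a Social Network. In *KDD*.

Mishra, R.; Adiga, A.; and Vullikanti, A. 2026. Reconstructing Network Outbreaks under Group Surveillance. arXiv:2602.11419.

Mishra, R.; Heavey, J.; Kaur, G.; Adiga, A.; and Vullikanti, A. 2023. Reconstructing an Epidemic Outbreak Using Steiner Connectivity. In *AAAI*.

Montanari, A. 2008. Estimating Random Variables from Random Sparse Observations. *European Transactions on Telecommunications*, 19(4).

Newman, C. M. 1980. Normal Fluctuations and the FKG Inequalities. *Communications in Mathematical Physics*, 74.

Rozenshtein, P.; Gionis, A.; Prakash, B. A.; and Vreeken, J. 2016. Reconstructing an Epidemic over Time. In *KDD*.

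Sridhar, A.; Routtenberg, T.; and Poor, H. V. 2023. Quickest Inference of Susceptible-Infected Cascades in Sparse Networks. arXiv:2302.05418.

van den Berg, J.; and Kesten, H. 1985. Inequalities with Applications to Percolation and Reliability. *Journal of Applied Probability*, 22(3).

Xiao, H.; Aslay, C.; and Gionis, A. 2018. Robust Cascade Reconstruction by Steiner Tree Sampling. In *ICDM*.
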